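# Posterior Sampling Is Minimax Optimal at Every Episode of Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is fine-tuned online after offline pretraining should explore without a collapse in performance. Regret bounds cannot certify this, because they control only a sum over episodes. We bound the expected suboptimality of **each individual episode** of unmodified posterior sampling, under every prior. In tabular MDPs with returns in $[0,1]$, episode $k$ after $N$ offline episodes has suboptimality $\tilde O(\sqrt{\mathcal E}+S\mathcal E)$. Here $\mathcal E=\sum_{s,a}\min\{1/k,\ c(s,a)/N\}$, and $c$ measures offline coverage of the optimal policy. The bound is logarithmic in the horizon, and no agent can improve its leading term beyond logarithmic factors. One tuning-free rule is therefore minimax optimal offline, online, and at every episode in between. We also prove per-episode bounds under general function approximation, and show that the learning curve is exactly monotone for Gaussian or independent reward priors with known dynamics.

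## 1 Introduction

Reinforcement learning (RL) systems are often trained in two stages. A policy is extracted from logged data and then improved by interaction. The second stage poses a dilemma. Pessimism makes offline learning reliable but suppresses exploration. Optimism explores, but can discard performance that the data had already secured.

Hu et al. (2024) proposed probability matching as the way out: draw a model from the posterior and follow its optimal policy. They stated a bound for linear MDPs and supported it with experiments. However, their formal statement holds the posterior fixed during interaction. Its proof also identifies the states that the sampled policy visits in the real environment with those it would visit in the sampled one.

Other analyses, including the recent minimax bound of Goo and Hong (2026), control cumulative regret. This does not exclude a drop. Proposition 3.1 gives a problem where posterior sampling has almost constant regret, yet loses half of the optimal return at an arbitrarily late episode. We therefore ask:

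> *Does posterior sampling perform well in every episode of fine-tuning, and can any other agent do better?*

Our approach measures the uncertainty that a model meets along its own optimal policy, in its own dynamics. For the true model, this uncertainty only shrinks. By probability matching, its expectation is the same for the sampled model. Its final value is thus at most its average over the sampled models. The main work is to bound suboptimality sharply by this quantity, and to show that interaction with the real environment reduces it.

We make three contributions.

1. In tabular MDPs we obtain the minimax rate at every episode, for every prior and every amount of offline data.
2. Under general function approximation we obtain per-episode bounds, one of which needs no structural assumption on the dynamics.
3. We prove that expected performance never decreases in the classical settings of Thompson sampling.

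### 1.1 Related Works

**Offline RL.** Pessimistic methods learn under single-policy coverage in linear MDPs (Jin et al., 2021), with general value classes (Xie et al., 2021b), and with general model classes (Uehara and Sun, 2022). The last work also treats offline posterior sampling and introduces Bayesian coverage. Xie et al. (2021a) give the minimax tabular rate.

**Offline-to-Online RL.** Song et al. (2023) and Tan et al. (2024) bound cumulative regret or the error of a separately computed output policy. Li et al. (2023) and Tan and Xu (2024) split the problem into a part covered offline and a part explored online. We use such a split in the analysis only. Sentenac et al. (2025) balance optimism and pessimism in bandits. Chen (2026) bounds the cumulative regret of information-directed sampling with offline data. Liu et al. (2024) obtain last-iterate guarantees for elimination algorithms and show that optimistic algorithms fall short of them.

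**Bayesian RL.** Confidence-set analysis of posterior sampling is due to Osband et al. (2013) and Russo and Van Roy (2014). Osband and Van Roy (2017) conjectured minimax optimality. Goo and Hong (2026) proved the leading-order cumulative bound $\tilde O(\sqrt{SAH^3K})$ for arbitrary priors. That rate follows from Theorem 3.3 by setting $N=0$ and summing. Russo and Van Roy (2018) use an averaging argument to control the final *greedy* recommendation, whereas we control the exploratory policy itself. Sellke and Slivkins (2021) use correlation inequalities for independent arms to prove incentive compatibility, and the proof of Theorem 3.7 is related to theirs. The variance arguments in our tabular proof follow ideas of Azar et al. (2017) and Zhang et al. (2021).

## 2 Preliminaries

We write $\lesssim$ for inequality up to an absolute constant and $x\wedge y=\min\{x,y\}$. We set $0/0=0$, and $x/0=\infty$ for $x>0$. Suprema over model classes are assumed measurable.

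### 2.1 Episodic Reinforcement Learning

The state and action spaces $\mathcal S,\mathcal A$ are finite, and $z=(s,a)$ denotes a pair. A model $m$ specifies the joint law of the reward and next state $(r,s')$ at each $z$. An episode starts from a known distribution and lasts $H$ steps. Rewards are nonnegative and sum to at most $1$ over $H$ steps from any state.

Let $V^\pi_{m,h}$ and $V^*_{m,h}$ be the value functions at step $h$, and let $V^\pi_m$ and $V^*_m$ be the expected returns. Put $\Delta(m,\pi)=V^*_m-V^\pi_m$. A fixed rule assigns to each $m$ a deterministic Markov policy $\pi_m$ that is optimal at every state and step.

A model is *layered* if the state records the step, which is the usual time-inhomogeneous setting. In that case $d^\pi_m(z)$ is the probability of visiting $z$, and $d^*_m=d^{\pi_m}_m$.

### 2.2 Offline Data and Bayesian Learning

The true model $M$ is drawn from an arbitrary prior. The offline data are $N$ independent episodes of a behavior policy in $M$. In layered models, $\mu_m(z)$ is the probability that the behavior policy visits $z$.

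The history $\mathcal H_k$ contains the offline data and the policies and trajectories of the first $k-1$ online episodes. **Posterior sampling** draws $M_k\sim\mathbb P(M\in\cdot\mid\mathcal H_k)$ and plays $\pi_k=\pi_{M_k}$ throughout episode $k$. We study

$$\Delta_k=\Delta(M,\pi_k),\qquad \varepsilon_k=\mathbb E\,\Delta_k .$$

**Definition 2.1 (Bayesian coverage profile).** Let $\ell(z)$ be the number of visits to $z$ in one episode. Define

$$C_m(z)=\max_{j\ge1}\frac{\mathbb P(\ell(z)\ge j\mid m,\ \pi_m)}{\mathbb P(\ell(z)\ge j\mid m,\ \text{behavior policy})},\qquad c(z)=\mathbb E\,C_M(z).$$

In layered models, $C_m(z)$ is the familiar ratio $d^*_m(z)/\mu_m(z)$.

**Definition 2.2 (Envelope).** A random pair $(M',M'')$ is *plausible at episode $k$* if $(\mathcal H_k,M')$ and $(\math\cal H_k,M'')$ both have the law of $(\mathcal H_k,M)$. The two models may be coupled arbitrarily. Define

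$$\bar\varepsilon_k=\sup_{\text{plausible pairs}}\mathbb E\,\Delta(M'',\pi_{M'}).$$

The two models have the same law, so

$$\mathbb E\,\Delta(M'',\pi_{M'})=\mathbb E\big[V^{\pi_{M'}}_{M'}-V^{\pi_{M'}}_{M''}\big].\tag{1}$$

## 3 Theoretical Analysis

Small regret does not imply a good learning curve. On two arms with deterministic rewards $0$ and $1$, the standard anytime UCB rule returns to the bad arm infinitely often at deterministic times. Hence $\varepsilon_k=1$ infinitely often. Probability matching alone offers no protection either.

**Proposition 3.1.** For every $k\ge2$ and prime $p$ there is a finite class of one-step models with two properties.

1. Under every prior, posterior sampling has regret at most $1+K/p$ over $K$ episodes.
2. Under the uniform prior and $N=0$, we have $\varepsilon_j=O(k/p)$ for all $j<k$, but $\varepsilon_k\ge\frac12-O(k^2/p)$.

*Proof.* See Appendix A.1.

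Per-episode guarantees thus require their own argument.

### 3.1 A Last-Iterate Principle

**Theorem 3.2.** The following hold for every prior.

(a) For all $l\ge k$, $\varepsilon_l\le\bar\varepsilon_k$. Moreover, for $\lambda>0$,
$$\mathbb P\big(\exists\, l\ge k:\ \mathbb E[\Delta_l\mid\mathcal H_l]\ge\lambda\big)\le\bar\varepsilon_k/\lambda .$$

(b) For each plausible pair, some additional observation makes the expected suboptimality of posterior sampling at least $\frac14\mathbb E\,\Delta(M'',\pi_{M'})$.

(c) Let $\Phi_t(m)\ge0$ be determined by $(\mathcal H_t,m)$ and nonincreasing in $t$. Then
$$\mathbb E\,\Phi_k(M)\le\frac1k\sum_{t=1}^k\mathbb E\,\Phi_t(M_t).$$

*Proof.* See Appendix A.2.

Up to a factor of four, the envelope is the worst suboptimality to which further data can drive the agent. We bound the envelope itself below, so our results also control the entire future learning curve through part (a).

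### 3.2 Specification in Tabular MDPs

Suppose that in each model every pair has at most $S$ possible next states. Let $\sigma^2\le1$ be the prior mean of the variance of the return of $\pi_M$ in $M$. Define

$$\mathcal E=\sum_z\min\Big\{\frac1k,\ \frac{c(z)}N\Big\},\qquad \iota=\log\big(e|\mathcal S||\mathcal A|H(N+k)\big).$$

**Theorem 3.3 (Main result).** For every prior, every behavior policy, every $N\ge0$ and every $k\ge1$,

$$\varepsilon_k\le\bar\varepsilon_k\lesssim\iota\sqrt{\sigma^2\mathcal E}+\iota^2S\,\mathcal E .$$

*Proof.* See Appendix A.3.

Each pair is charged the better of its online and offline rates, although the agent never computes either one. With $N=0$, the leading term is at most $\tilde O(\sqrt{|\mathcal S||\mathcal A|/k})$. This is the nearly horizon-free minimax rate that Zhang et al. (2021) attain on average over episodes.

Now consider layered MDPs with $S$ states per layer, $A$ actions, and rewards in $[0,1]$ at each step, so that returns scale by $H$. Put $C=\mathbb E\max_zC_M(z)$. Since $\pi_M$ is deterministic, $\sum_zc(z)\le SHC$. Therefore

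$$\varepsilon_k\le\tilde O\Bigg(\sqrt{\frac{H^3S}{N/C+k/A}}+\frac{H^2S^2}{N/C+k/A}\Bigg).$$

At $k=1$ the leading term gives the optimal offline rate. Summing over $k\le K$ gives regret

$$\tilde O\Big(\sqrt{H^3SA}\,\big(\sqrt{NA/C+K}-\sqrt{NA/C}\big)+H^2S^2A\Big).$$

This has the shape proposed by Hu et al. (2024), now with optimal leading dependence on $H$, $S$ and $A$. The next result shows that the leading term is optimal along the whole curve, including under uneven coverage.

**Proposition 3.4.** Fix $S,H,k\ge1$, $A\ge2$, $N\ge0$ and $C_1,\dots,C_S\ge A$. Put $Q=\sum_s\min\{A/k,\ C_s/N\}$. There are a behavior policy and a prior on layered MDPs, with $S+1$ states per layer and $A+1$ actions, such that $HQ\le\mathcal E\le2HQ$ and **every agent** has $\varepsilon_k\gtrsim1\wedge\sqrt{\mathcal E}$.

*Proof.* See Appendix A.4.

### 3.3 Specification with Function Approximation

In this subsection the models are layered, and the state space may be arbitrarily large. First suppose that the reward-transition kernel of layer $h$ belongs to a finite class $\mathcal P_h$. Put

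$$\iota_P=\log\big(eH(N+k)\max_h|\mathcal P_h|\big),\qquad d^{\max}_m(z)=\max_\pi d^\pi_m(z).$$

**Theorem 3.5 (General model classes).** For every prior,

$$\bar\varepsilon_k\lesssim\sqrt{H\iota_P\log(ek)\,\mathcal D}+\frac1{N+k},$$

where, with the infimum taken over deterministic functions $\nu\ge0$ on pairs,

$$\mathcal D=\inf_{\nu}\ \mathbb E\sum_z\left[\frac{\nu(z)\wedge d^{\max}_M(z)}{k}+\frac{\big(d^*_M(z)-\nu(z)\big)_+^2}{N\mu_M(z)}\right].$$

*Proof.* See Appendix A.5.

The function $\nu$ is the portion of the optimal occupancy assigned to online learning. Three choices are instructive.

- Taking $\nu=0$ gives $\mathcal D\le HC/N$, with $C$ the single-policy coefficient above.
- Taking $\nu=1$ gives $\mathcal D\le H\,\mathbb E[C_{\rm cov}]/k$, with $C_{\rm cov}$ the coverability coefficient of Xie et al. (2023).
- Taking $\nu=\max_md^*_m$ gives $\mathcal D\le\sum_z\max_md^*_m(z)/k$. Only the *optimal* occupancies of the candidate models need a common cover.

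Our second result replaces the model class by value classes. Let $\mathcal V_h$ contain the functions $V^{\pi_m}_{m',h+1}$ for all models $m,m'$. Let $\mathcal G_h$ contain the layer-$h$ functions

$$z\mapsto(\mathbb E_m-\mathbb E_{m'})[\,r+v(s')\mid z\,],\qquad v\in\mathcal V_h .$$

Write $\mathcal N$ for sup-norm covering numbers at scale $1/(N+k)$, and put $\iota_V=\log\big(eH(N+k)\max_h\mathcal N(\mathcal V_h)\mathcal N(\mathcal G_h)\big)$. With expectations over the pair visited at step $h$, define

$$C_{\rm tr}=\max_h\mathbb E\sup_{g\in\mathcal G_h}\frac{(\mathbb E_{d^*_M}g)^2}{\mathbb E_{\mu_M}g^2},\qquad
\mathrm{SEC}=\max_h\mathbb E\sup_{g_t\in\mathcal G_h,\ \pi_t}\ \sum_{t=1}^k\frac{(\mathbb E_{d_M^{\pi_t}}g_t)^2}{1+\sum_{i<t}\mathbb E_{d_M^{\pi_i}}g_t^2}.$$

The latter is a version of the sequential extrapolation coefficient of Xie et al. (2023).

**Theorem 3.6 (General value classes).** For every prior,

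$$\bar\varepsilon_k\lesssim H\sqrt{\iota_V\min\Big\{\frac{C_{\rm tr}}N,\ \frac{\mathrm{SEC}}k\Big\}}+\frac1{N+k}.$$

In $d$-dimensional linear MDPs, with ties broken by a fixed order on actions, this gives

$$\varepsilon_k\le\tilde O\Big(H\sqrt{d\,/\,(N/C^\dagger_\beta+k/d)}\Big).$$

Here $C^\dagger_\beta$ is the feature coverage coefficient of Hu et al. (2024), evaluated at the prior, and $\tilde O$ hides logarithms including $\log(|\mathcal S||\mathcal A|)$.

*Proof.* See Appendix A.5.

### 3.4 Exact Monotonicity

Finally, suppose that transitions are known and independent of the reward noise, and that the mean reward at $z$ is $\langle\phi(z),\theta\rangle$. The behavior policy does not depend on $\theta$. Rewards may now be unbounded.

**Theorem 3.7.** Assume one of the following.

1. The prior on $\theta$ is Gaussian with any mean and covariance, and the reward noise is Gaussian.
2. The mean rewards of different pairs are independent and integrable under the prior. Each reward family has a monotone likelihood ratio in its mean.

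Then the posterior expected return of posterior sampling is a submartingale. In particular, $\varepsilon_1\ge\varepsilon_2\ge\cdots$, even conditionally on the offline dataset.

*Proof.* See Appendix A.6.

This covers Beta–Bernoulli bandits and finite Gaussian-process, linear and contextual bandits. In these settings, every Bayesian regret bound $R(k)$ yields $\varepsilon_k\le R(k)/k$ with no loss.

## 4 Conclusion

Probability matching does not prevent performance drops in every problem. In tabular MDPs, however, it follows the minimax learning curve from the first episode of fine-tuning onward, under every prior. The same principle gives per-episode guarantees under function approximation.

Our guarantees are Bayesian and assume exact posterior sampling. Tabular optimality concerns the leading term, which dominates once $\mathcal E\lesssim S^{-2}$, up to logarithms. We do not claim that the horizon dependence in Theorems 3.5 and 3.6 is optimal.

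## A Missing Proofs

Throughout, $\delta=1/(N+k)$ and $\mathrm{hel}(p,q)=\|\sqrt p-\sqrt q\|_2$.

### A.1 Proof of Proposition 3.1

A model consists of a polynomial $f$ of degree at most $k-2$ over $\mathbb F_p$ and a bit $b$. The actions are $(x,y)\in\mathbb F_p\times\{0,1\}$. The reward is $1$ at $(f(0),b)$, $0$ at $(f(0),1-b)$, and $1-1/p$ elsewhere. The next state is $(w,f(w))$ for a uniform nonzero $w$, as in Shamir's secret sharing.

One play with $x=f(0)$ reveals the optimal action, which proves the regret bound.

Under the uniform prior, at most $k-2$ evaluations say nothing about $f(0)$. Hence the agent plays $x=f(0)$ during its first $k-1$ episodes with probability $O(k/p)$. This bounds $\varepsilon_j$ for $j<k$.

With probability $1-O(k^2/p)$, no such play occurs and the $k-1$ evaluation points are distinct. Then $f(0)$ is known while $b$ is still uniform. The next action has reward $0$ with probability $1/2$. ∎

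### A.2 Proof of Theorem 3.2

(a) Let $\tau\ge k$ be a bounded stopping time. By the tower property, $(M_\tau,M)$ is plausible at episode $k$, so $\mathbb E\Delta_\tau\le\bar\varepsilon_k$. Taking $\tau=l$ proves the first claim. For the second, stop at the first $l\ge k$ with $\mathbb E[\Delta_l\mid\mathcal H_l]\ge\lambda$, truncate at $K$, apply Markov's inequality, and let $K\to\infty$.

(b) Choose one of $M',M''$ by a fair coin. Together with $\mathcal H_k$, the chosen model has the law of $(\mathcal H_k,M)$. We may therefore take it to be the truth and regard the pair as a noisy observation of it. The resulting posterior is uniform on the pair. With probability at least $1/4$, the truth is $M''$ and the sample is $M'$.

(c) For each $t\le k$, we have $\mathbb E\Phi_k(M)\le\mathbb E\Phi_t(M)=\mathbb E\Phi_t(M_t)$. ∎

### A.3 Proof of Theorem 3.3

Let $n_t(z)$ count the visits to $z$ in $\mathcal H_t$, and put $u_t(z)=\iota/n_t(z)$. Hats denote empirical quantities at $z$, and $\mathrm{sd}$ denotes standard deviation. Let $P_m$ be the next-state kernel of $m$.

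Say that $m$ *fits* $\mathcal H_t$ if, at every visited $z$ and for every $h$, the variable $X=r+V^*_{m,h+1}(s')$ satisfies

$$|\hat{\mathbb E}X-\mathbb E_mX|\le c_0\big(\sqrt{u_t}\,\mathrm{sd}_mX+u_t\big),\qquad
|\widehat{\mathrm{sd}}X-\mathrm{sd}_mX|\le c_0\sqrt{u_t},\qquad
\mathrm{hel}^2(\hat P,P_m)\le c_0Su_t.\tag{2}$$

For a large absolute constant $c_0$, the true model fits all of $\mathcal H_1,\dots,\mathcal H_k$ with probability at least $1-\delta$. Indeed, given $M$, the successive outcomes at each $z$ can be drawn from an i.i.d. sequence, and $X$ is a fixed bounded function.

- The first inequality is Bernstein's inequality.
- The second follows from Maurer and Pontil (2009, Theorem 10). For $n\ge2$ i.i.d. variables in $[0,1]$, the sample standard deviation is within $\sqrt{2\log(2/\eta)/(n-1)}$ of the true one with probability $1-\eta$.
- The third follows from Bernstein's inequality for each successor, which gives $|\sqrt{\hat p}-\sqrt p|\lesssim\sqrt{u_t}$.

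A union bound over $z,h,s'$ and $n\le H(N+k)$ completes the justification.

Define a function of the trajectory and its expectation under a model's own optimal policy:

$$F_t=1\wedge S\sum_{h=1}^Hu_t(z_h),\qquad \Phi_t(m)=\mathbb E^{m,\pi_m}F_t .$$

**Lemma A.1.** Suppose $m_1,m_2$ both fit $\mathcal H_k$. Put $\pi=\pi_{m_1}$, $\Phi=\Phi_k(m_1)$ and $\Delta=\Delta(m_2,\pi)$. Let $\sigma_1^2$ be the variance of the return of $\pi$ in $m_1$. For an absolute constant $c$,

$$V^\pi_{m_1}-V^\pi_{m_2}\le c\big(\sigma_1\sqrt{\Phi/S}+\Phi\big)+\Delta/2 .$$

*Proof.* Write $u=u_k$ and $e=\sqrt{Su}$. The operators $\mathbb E_i$, $\mathrm{sd}_i$ and $\mathrm{Var}_i$ refer to one step of $m_i$ from the current pair.

*Step 1: stopping.* Run $\pi$ in $m_1$. Let $\tau$ be the first $h$ with $\sum_{i\le h}e(z_i)^2>1$, or $H+1$ if there is none. Write $\langle f\rangle=\mathbb E\sum_{h<\tau}f_h(z_h)$. Then

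$$\langle e^2\rangle\le\Phi,\qquad \mathbb P(\tau\le H)\le\Phi .$$

For functions $w_h:\mathcal S\to[-1,1]$ with $w_{H+1}=0$, put $\partial w=w_h(s)-\mathbb E_1w_{h+1}(s')$. The event $\{h<\tau\}$ is determined before the transition at step $h$. Telescoping therefore gives

$$|\mathbb E w_1(s_1)-\langle\partial w\rangle|\le\Phi.\tag{3}$$

Also, $\mathrm{Var}_1w_{h+1}=-\partial(w^2)+w_h^2-(\mathbb E_1w_{h+1})^2\le-\partial(w^2)+2|\partial w|$. Applying (3) to $w^2$ yields

$$\langle\mathrm{Var}_1w\rangle\le\Phi+2\langle|\partial w|\rangle.\tag{4}$$

Here and below, a function inside a one-step operator is evaluated at step $h+1$.

*Step 2: one-step errors.* Put

$$x_h=V^\pi_{m_1,h}-V^\pi_{m_2,h},\qquad y_h=V^*_{m_2,h}-V^\pi_{m_2,h},\qquad X_i=r+V^*_{m_i,h+1}(s').$$

Since $\pi$ is optimal in $m_1$, we have $r+V^\pi_{m_2,h+1}=X_1-x=X_2-y$. The Bellman equations give

$$\partial x=(\mathbb E_1-\hat{\mathbb E})(X_1-x)+(\hat{\mathbb E}-\mathbb E_2)(X_2-y).$$

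By (2), the next-state laws $P_{m_1},P_{m_2},\hat P$ are within Hellinger distance $O(e)$ of one another. Let $w$ be $x$ or $y$. By Lemma B.1, its three standard deviations differ by $O(e)$, and its three means differ by $O(e\,\mathrm{sd}_1w+e^2)$.

Next, pass to the empirical standard deviation using (2), and apply the triangle inequality to $X_2=X_1-x+y$. This gives

$$\mathrm{sd}_2X_2\le\mathrm{sd}_1X_1+\mathrm{sd}_1x+\mathrm{sd}_1y+O(e).$$

The first inequality of (2), applied to $X_1$ and to $X_2$, now yields

$$|\partial x|\lesssim\sqrt u\,\mathrm{sd}_1X_1+e\,(\mathrm{sd}_1x+\mathrm{sd}_1y)+e^2.\tag{5}$$

The quantity $y_h-\mathbb E_2y_{h+1}$ is the optimality gap of the chosen action in $m_2$, so it is nonnegative. Hence the negative part of $\partial y$ is $O(e\,\mathrm{sd}_1y+e^2)$. Since $\mathbb Ey_1(s_1)=\Delta$, inequality (3) gives

$$\langle|\partial y|\rangle=\langle\partial y\rangle+2\langle(\partial y)_-\rangle\lesssim\Delta+\Phi+\langle e\,\mathrm{sd}_1y\rangle.\tag{6}$$

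*Step 3: closing the bounds.* Put

$$G=\langle|\partial x|\rangle,\qquad W=\langle\mathrm{Var}_1x+\mathrm{Var}_1y\rangle,\qquad b=\sigma_1\sqrt{\Phi/S}.$$

The law of total variance gives $\langle\mathrm{Var}_1X_1\rangle\le\sigma_1^2$. By Cauchy–Schwarz and (4)–(6),

$$G\lesssim b+\sqrt{\Phi W}+\Phi,\qquad W\lesssim G+\Delta+\Phi+\sqrt{\Phi W}.$$

It follows that $W\lesssim b+\Delta+\Phi$, and then $G\lesssim b+\Phi+\sqrt{\Phi\Delta}$. By (3), $V^\pi_{m_1}-V^\pi_{m_2}\le G+\Phi$. The AM–GM inequality finishes the proof. ∎

Apply Lemma A.1 to a plausible pair. Both models fit $\mathcal H_k$ with probability at least $1-2\delta$. By (1), the left side has expectation $\mathbb E\Delta$, so the term $\Delta/2$ can be absorbed. Cauchy–Schwarz then gives

$$\bar\varepsilon_k\lesssim\sqrt{\sigma^2\,\mathbb E\Phi_k(M)/S}+\mathbb E\Phi_k(M)+\delta.\tag{7}$$

Since $\sum_zc(z)\ge1$, we have $\delta\le\mathcal E$. The theorem therefore follows from (7) and the next lemma.

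**Lemma A.2.** $\mathbb E\Phi_k(M)\lesssim S\iota^2\mathcal E$.

*Proof.* Let $\mathcal Z_{\rm off}=\{z:c(z)/N\le1/k\}$, and let $\mathcal Z_{\rm on}$ be its complement. Define $F_t^{\rm off}$, $F_t^{\rm on}$ and $\Phi_t^{\rm off}$ by restricting the sum in $F_t$ to the corresponding pairs. For either set $\mathcal Z_\bullet$,

$$F_t^\bullet\le2S\iota\sum_{z\in\mathcal Z_\bullet}\frac{\ell(z)}{\ell(z)+n_t(z)}.\tag{8}$$

*Offline pairs.* Replace $n_t$ by the smaller $n_1$ in (8). Each summand is nondecreasing in $\ell(z)$ and vanishes at zero. Its expectation under $\pi_M$ is thus at most $C_M(z)$ times its expectation under a fresh behavior episode.

Given $M$, that episode and the $N$ offline episodes are exchangeable. The latter expectation is therefore at most $1/(N+1)$. By probability matching,

$$\mathbb E\Phi^{\rm off}_t(M_t)=\mathbb E\Phi^{\rm off}_t(M)\le2S\iota\sum_{z\in\mathcal Z_{\rm off}}c(z)/N.\tag{9}$$

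*Online pairs.* Evaluate $F_t^{\rm on}$ on the trajectory actually observed in episode $t$. The summand in (8) becomes $(n_{t+1}-n_t)/n_{t+1}$. Summing over $t$ gives, pathwise,

$$\sum_{t\le k}F_t^{\rm on}\le2S\iota^2|\mathcal Z_{\rm on}|.\tag{10}$$

*From sampled to real dynamics.* Suppose $M$ and $M_t$ both fit $\mathcal H_t$. Then $\mathrm{hel}^2(P_M,P_{M_t})\lesssim Su_t$ at every pair. Form a hybrid kernel equal to $P_M$ on $\mathcal Z_{\rm off}$ and to $P_{M_t}$ on $\mathcal Z_{\rm on}$.

Let $\mathbb P_M$, $\mathbb P_{M_t}$ and $\mathbb Q$ be the path laws of $\pi_t$ under the true, sampled and hybrid kernels. Lemma B.2 gives

$$\mathrm{hel}^2(\mathbb P_M,\mathbb Q)\lesssim\mathbb E^{M,\pi_t}F_t^{\rm on},\qquad
\mathrm{hel}^2(\mathbb P_{M_t},\mathbb Q)\lesssim\Phi_t^{\rm off}(M_t).$$

By Lemma B.1 and the triangle inequality,

$$\Phi_t(M_t)\le\Phi_t^{\rm off}(M_t)+2\,\mathbb E^{M,\pi_t}F_t^{\rm on}+2\,\mathrm{hel}^2(\mathbb P_M,\mathbb P_{M_t})
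\lesssim\Phi_t^{\rm off}(M_t)+\mathbb E^{M,\pi_t}F_t^{\rm on}.$$

The fitting assumption fails with probability at most $2\delta$, and $\Phi_t\le1$. Take expectations, average over $t$, and use (9) and (10). Theorem 3.2(c) gives the claim. ∎

### A.4 Proof of Proposition 3.4

Put $q_s=\min\{A/k,C_s/N\}$. Each layer has $S$ ordinary states and one absorbing state with zero reward. The initial state is $s$ with probability $q_s/Q$.

One action quits, moving to the absorbing state without reward. At $(h,s)$, each of the other $A$ actions continues to $(h+1,s)$ without reward with probability $1-1/(2H)$. Otherwise it moves to the absorbing state and pays a Bernoulli reward of mean $\frac12+\eta\mathbf 1\{a=a^*_{h,s}\}$. The special actions $a^*_{h,s}$ are independent and uniform, and

$$\eta=\tfrac14\wedge\sqrt{HQ/32}.$$

Starting from $s$, the behavior policy quits immediately with probability $1-A/C_s$. Otherwise it plays uniformly among the $A$ ordinary actions throughout. In absorbing states it uses the same fixed action as the optimal policy.

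Each ordinary pair has $c(z)=C_s/A$, so these pairs contribute $HQ$ to $\mathcal E$. Absorbing states contribute at most $H\min\{1/k,1/N\}\le HQ$.

Now fix an agent, a state $(h,s)$, and all other special actions. Compare the $A$ alternatives with the null model that has no special action at $(h,s)$. The expected number of ordinary plays at this state is at most

$$(q_s/Q)(NA/C_s+k)\le2A/Q .$$

One play of the special action contributes KL divergence at most $2\eta^2/H$. The average divergence from the null model to the alternatives is thus at most $4\eta^2/(HQ)\le1/8$. By Pinsker's inequality, the policy of episode $k$ selects $a^*_{h,s}$ at $(h,s)$ with probability at most $1/A+1/4\le3/4$.

Since $(1-1/(2H))^{h-1}\ge1/2$, each layer with a wrong action costs at least $\eta/(4H)$ from initial state $s$. Quitting only increases this loss. Hence $\varepsilon_k\ge\eta/16$. ∎

### A.5 Proofs of Theorems 3.5 and 3.6

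We use the nested sets $\mathcal C_t$ of Lemma B.3, with the tests specified below. Define

$$\Phi_t(m)=\mathbf 1\{m\in\mathcal C_t\}\sup_{m'\in\mathcal C_t}\big|V_m^{\pi_m}-V_{m'}^{\pi_m}\big| .$$

This is nonincreasing in $t$. By (1) and Theorem 3.2(c),

$$\bar\varepsilon_k\le\mathbb E\Phi_k(M)+2\delta\le\frac1k\sum_{t\le k}\mathbb E\Phi_t(M_t)+2\delta.\tag{11}$$

We work on the event $M\in\mathcal C_k$, at a further cost of $\delta$.

**Theorem 3.5.** For $p,p'\in\mathcal P_h$, let $g(z)$ be their total variation distance at $z$. Let $X$ be the indicator that the outcome has larger density under $p$ than under $p'$. These are the tests $(g,X)$. They satisfy $g=(\mathbb E_p-\mathbb E_{p'})[X\mid z]$.

Suppose $M_t\in\mathcal C_t$, and let $m_t'$ attain $\Phi_t(M_t)$. Couple the trajectories of $\pi_t$ in $M_t$, $m'_t$ and $M$ so that they agree for as long as possible. Let $q_t(z)$ be the probability that all three reach $z$ still in agreement. From there, they separate with probability at most

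$$g_t(z)=\mathrm{TV}_z(M_t,m_t')+\mathrm{TV}_z(M_t,M).$$

Thus

$$\Phi_t(M_t)\le\sum_zq_tg_t,\qquad q_t\le d^*_{M_t}\wedge d_M^{\pi_t}.$$

If $M_t\notin\mathcal C_t$, set $q_t=g_t=0$. Fix $\nu$ and put $p_t=q_t\wedge\nu$. Then $q_t\le p_t+(d^*_{M_t}-\nu)_+$. Lemma B.3, summed over layers, gives

$$\sum_zN\mu_{M_t}\,g_t^2\lesssim H\iota_P,\qquad \sum_zL_t\,g_t^2\lesssim H\iota_P,\qquad\text{where } L_t=\sum_{i<t}p_i .$$

By Cauchy–Schwarz and the first inequality,

$$\sum_z(d^*_{M_t}-\nu)_+\,g_t\lesssim\Bigg(H\iota_P\sum_z\frac{(d^*_{M_t}-\nu)_+^2}{N\mu_{M_t}}\Bigg)^{1/2}.$$

Since $M_t$ has the prior law, Jensen's inequality gives the offline part of $\mathcal D$.

For the rest we adapt the potential argument of Xie et al. (2023). Put $\nu'=\nu\wedge d_M^{\max}$, so that $p_t\le\nu'$. Fix $z$. The episodes with $L_t<\nu'$ have total $p_t$-mass at most $2\nu'$. In the remaining episodes, $p_t^2/L_t\le2\nu'\log(L_{t+1}/L_t)$, and these terms sum to at most $2\nu'\log k$. Cauchy–Schwarz now gives

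$$\frac1k\sum_{t,z}p_tg_t\lesssim\frac{\|\nu'\|_1}k+\sqrt{\frac{H\iota_P\|\nu'\|_1\log k}k}.$$

Because $\Phi_t\le1$, the first term may be replaced by its square root. Take expectations, use (11), and optimize over $\nu$. ∎

**Theorem 3.6.** Use the tests $(g,\ r+v(s'))$ with $g\in\mathcal G_h$ and $v\in\mathcal V_h$. For any two models and any policy $\pi$ selected by the optimality rule, telescoping gives

$$V_m^\pi-V_{m'}^\pi=\sum_h\mathbb E_{d_m^\pi}g_h,\qquad g_h=(\mathbb E_m-\mathbb E_{m'})\big[r+V^\pi_{m',h+1}(s')\mid z\big]\in\mathcal G_h.\tag{12}$$

First take $m=M$, $\pi=\pi_M$ and $m'\in\mathcal C_k$. Lemma B.3 gives $N\,\mathbb E_{\mu_M}g_h^2\lesssim\iota_V$. This bounds $\mathbb E\Phi_k(M)$ by $O(H\sqrt{\iota_VC_{\rm tr}/N})$.

Next, the triangle inequality gives $\Phi_t(M_t)\le2\sup_{m'\in\mathcal C_t}|V_M^{\pi_t}-V_{m'}^{\pi_t}|$. Choose any $m_t'\in\mathcal C_t$, and let $g_{t,h}$ be the corresponding functions in (12). By Lemma B.3, $\sum_{i<t}\mathbb E_{d_M^{\pi_i}}g_{t,h}^2\lesssim\iota_V$. Cauchy–Schwarz over $t$ and the definition of SEC then bound the last average in (11) by $O(H\sqrt{\iota_V\,\mathrm{SEC}/k}+\delta)$.

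In a linear MDP, all $Q$-functions and all members of $\mathcal G_h$ are bounded elements of one $d$-dimensional function space. Their log covering numbers are $O(d\log(e(N+k)))$. A greedy decision rule is determined by the signs of at most $|\mathcal S||\mathcal A|^2$ linear forms. There are at most $(2|\mathcal S||\mathcal A|^2+1)^d$ such sign patterns, so $\iota_V=\tilde O(d)$. Jensen's inequality gives $C_{\rm tr}\le C^\dagger_\beta$.

Finally, express the features in a maximum-volume basis chosen among them. Then $\|\phi\|_\infty\le1$, and each $g=\langle\phi,w\rangle\in\mathcal G_h$ has $\|w\|_\infty\le2$. Put

$$\psi_t=\mathbb E_{d_M^{\pi_t}}\phi,\qquad \Lambda_t=I/(4d)+\sum_{i<t}\psi_i\psi_i^\top .$$

The $t$-th term of SEC is at most $4\wedge\psi_t^\top\Lambda_t^{-1}\psi_t$. The elliptical potential inequality gives $\mathrm{SEC}\lesssim d\log(edk)$. ∎

### A.6 Proof of Theorem 3.7

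Let $\psi(\theta)$ be the expected feature sum of $\pi_\theta$. Under the current belief, the expected return of posterior sampling is $J=\langle\mathbb E\psi(\theta),\mathbb E\theta\rangle$. Transitions carry no information about $\theta$. It therefore suffices to consider one reward observation $Y$ at a pair $z$.

Put $T=\langle\phi(z),\theta\rangle$, and assume that $T$ is nonconstant, since otherwise the belief does not change. In both cases we can write $\theta=Tw+\xi$ with $\xi$ independent of $T$.

- For a Gaussian belief with covariance $\Sigma$, take $w=\Sigma\phi/(\phi^\top\Sigma\phi)$.
- For independent means, use coordinate features and take $w=\phi(z)$.

Both families of beliefs are preserved by updating, and the update changes only the law of $T$. Consequently the new value $J'$ satisfies

$$\mathbb EJ'-J=\mathrm{Cov}\big(\mathbb E[f(T)\mid Y],\ \mathbb E[T\mid Y]\big),\qquad f(t)=\mathbb E_\xi\langle\psi(tw+\xi),w\rangle .$$

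Optimality gives $\langle\psi(\theta')-\psi(\theta),\theta'-\theta\rangle\ge0$, so $f$ is nondecreasing. By the monotone likelihood ratio property, both conditional expectations are nondecreasing functions of $Y$. Their covariance is nonnegative by Chebyshev's association inequality. ∎

## B Auxiliary Lemmas

**Lemma B.1.** Let $\kappa=\mathrm{hel}(p,q)$. If $|w|\le1$ and $0\le F\le1$, then

$$\mathrm{sd}_qw\le\mathrm{sd}_pw+2\kappa,\qquad |\mathbb E_qw-\mathbb E_pw|\le2\kappa\,\mathrm{sd}_pw+2\kappa^2,\qquad \mathbb E_qF\le2\mathbb E_pF+2\kappa^2 .$$

*Proof.* Put $v=w-\mathbb E_pw$. Then $\mathrm{sd}_qw\le\|v\sqrt q\|_2\le\|v\sqrt p\|_2+2\kappa$. For the second claim, apply Cauchy–Schwarz to $\sum v(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$. The third follows from $\|\sqrt{Fq}\|_2\le\|\sqrt{Fp}\|_2+\kappa$. ∎

The next lemma is a truncated form of Hellinger subadditivity (see Foster et al., 2024).

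**Lemma B.2.** Let $\mathbb P,\mathbb Q$ be the path laws of one deterministic policy under kernels $p,q$. Put $e_h=\mathrm{hel}^2(p(\cdot\mid z_h),q(\cdot\mid z_h))$. Then

$$\mathrm{hel}^2(\mathbb P,\mathbb Q)\lesssim\mathbb E_{\mathbb P}\Big[1\wedge\sum_he_h\Big].$$

*Proof.* Let $\tau$ be the first $h$ with $\sum_{i\le h}e_i>1$, or $H+1$ if there is none. Put $D=\sum_{h<\tau}e_h\le1$. Let $\mathbb Q'$ use $q$ before step $\tau$ and $p$ from then on, and put $\kappa=\mathrm{hel}(\mathbb P,\mathbb Q')$.

Before $\tau$, the function $\sqrt{pq}/(1-e_h/2)$ is a probability kernel. Summing over paths therefore gives

$$\sum\sqrt{\mathbb P\mathbb Q'}\prod_{h<\tau}(1-e_h/2)^{-1}=1 .$$

The product is at most $1+D$. Hence

$$\kappa^2/2=1-\sum\sqrt{\mathbb P\mathbb Q'}\le\sum\sqrt{\mathbb P\mathbb Q'}\,D\le\mathbb E_{\mathbb P}D+\kappa\sqrt{\mathbb E_{\mathbb P}D},$$

and so $\kappa^2\le8\,\mathbb E_{\mathbb P}D$.

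The laws $\mathbb Q$ and $\mathbb Q'$ agree on $\{\tau>H\}$. By Lemma B.1,

$$\mathrm{hel}^2(\mathbb Q,\mathbb Q')\le2\,\mathbb Q'(\tau\le H)\le4\,\mathbb P(\tau\le H)+4\kappa^2 .$$

Both $D$ and $\mathbf 1\{\tau\le H\}$ are at most $1\wedge\sum_he_h$. The triangle inequality finishes the proof. ∎

**Lemma B.3.** For each layer $h$, let $\mathcal T_h$ be a class of tests $(g(z),X(z,r,s'))$ with $|g|,|X|\le2$. Suppose $\iota'\ge\log(eH(N+k)\mathcal N(\mathcal T_h))$ for every $h$.

Then there are sets $\mathcal C_1\supseteq\dots\supseteq\mathcal C_k$, with $\mathcal C_t$ determined by $\mathcal H_t$ and $\mathbb P(M\in\mathcal C_k)\ge1-\delta$, that have the following property. If $m,m',m''\in\mathcal C_t$ and $(g,X)\in\mathcal T_h$ satisfies $g=(\mathbb E_{m'}-\mathbb E_{m''})[X\mid z]$, then

$$N\,\mathbb E_{\mu_m}g^2+\sum_{i<t}\mathbb E_{d_m^{\pi_i}}g^2\lesssim\iota'.$$

*Proof.* Let $\mathcal C_t$ consist of the models $m$ that satisfy the following two inequalities for all $t'\le t$, all $h$ and all tests. Sums over $j$ range over the layer-$h$ observations in $\mathcal H_{t'}$.

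$$\Big|\sum_jg(z_j)\big(X_j-\mathbb E_m[X\mid z_j]\big)\Big|\le\frac14\sum_jg(z_j)^2+c\iota',$$

$$N\,\mathbb E_{\mu_m}g^2+\sum_{i<t'}\mathbb E_{d_m^{\pi_i}}g^2\le2\sum_jg(z_j)^2+c\iota'.$$

For $m=M$ and a fixed test, these follow from the Hoeffding and multiplicative Chernoff supermartingales, respectively. Take a union bound over the layers and a cover of the tests. Passing from the cover to all tests changes each side by $O(1)$, because each sum has at most $N+k$ terms. Thus $\mathbb P(M\in\mathcal C_k)\ge1-\delta$ for a large absolute constant $c$.

Subtracting the sums in the first inequality for $m'$ and $m''$ gives $\sum_jg(z_j)^2\le4c\iota'$. The second inequality, applied to $m$, proves the claim. ∎
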